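# One Level Short of Tight: Unconditional Hardness of LP Relaxations for Nearly Attractive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Weller, Rowland and Sontag proved that the triplet LP relaxation is tight for binary pairwise models that become balanced when one variable is deleted. By conditioning, level $k+2$ of the Sherali-Adams hierarchy is tight when $k$ deletions are needed, and its value is given by $2^k$ minimum cuts. We show that level $k+1$ is provably harder to evaluate, even for models with only $k$ repulsive edges. For an absolute constant $c>0$ and every sufficiently large fixed $k$, no deterministic Turing machine decides in time $O(N^{ck})$ whether level $k+1$ is tight for such a model of encoding length $N$. No complexity assumption is used. When $k$ is part of the input, the problem is EXPTIME-complete. For large fixed $k$, we also construct such models, with integer potentials, whose gap at level $k+1$ is positive but at most $2^{-N^{ck}}$. Both exponents are optimal up to the constant $c$.

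## 1 INTRODUCTION

Finding a most probable configuration of a Markov random field, known as *MAP inference*, is NP-hard even for binary variables with pairwise interactions. A common remedy is to optimize over marginals that are required to be consistent only on clusters of at most $r$ variables. This gives the linear program LP+$\mathcal L_r$, level $r$ of the hierarchy of Sherali and Adams (1990). It is *tight* for a model if its optimal value equals the MAP value.

The signs of the interactions can guarantee tightness. LP+$\mathcal L_2$ is tight for balanced models, and Weller, Rowland and Sontag (2016) proved that LP+$\mathcal L_3$ is tight for *almost balanced* models, which are one deletion from balanced. They asked whether LP+$\mathcal L_4$ handles two deletions. A standard conditioning argument shows that it does, and that level $k+2$ handles $k$ deletions.

We study what can be said one level lower. For almost balanced models, that level is well understood: the vertices of $\mathcal L_2$ are half-integral (Padberg, 1989), and network flows find its optimum (Hammer et al., 1984). Hence it is easy to tell, for given potentials, whether the triplets are needed. One might hope for a similar structure theorem, or at least an efficient test for tightness, at level $k+1$ for every $k$. MAP inference itself takes only $2^k$ minimum cuts.

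We prove that both hopes fail for large $k$, even if all but $k$ edges are attractive. Deciding tightness at level $k+1$ requires deterministic time $N^{\Omega(k)}$, so solving the whole LP is optimal up to a constant factor in the exponent. Its optimal vertices can need $N^{\Omega(k)}$ bits. Thus, on these models, the looser relaxation is unconditionally harder to evaluate than the tighter one. We know of no earlier unconditional time lower bound of this kind for Sherali-Adams relaxations, even on unrestricted models.

After the preliminaries in §2, we show in §3 that models with $r-1$ special variables can imitate arbitrary models at level $r$, up to a shift of three levels. In §4 we build general models whose relaxations check a long computation. We combine the two in §5 to obtain the main result, Theorem 9, and compare it with earlier lower bounds in §5.1. The Appendix constructs the two families of pseudo-marginals used in §4.

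## 2 PRELIMINARIES

We describe a model by its *energy*, the negative of its score:
$$E(x)=\theta_0+\sum_i\theta_i x_i+\sum_{i<j}J_{ij}x_ix_j,\qquad x\in\{0,1\}^n .$$
All coefficients are integers written in binary, and $\|E\|$ is the sum of their absolute values. An edge is *attractive* if $J_{ij}<0$ and *repulsive* if $J_{ij}>0$. The model is *balanced* if every cycle has an even number of repulsive edges. A *literal* is a variable $x$ or its complement $\bar x=1-x$.

We also use variables with larger finite domains. A *pattern* is an assignment to some of the variables, identified with its indicator function. A *level-$r$ solution* consists of a distribution on each set of at most $r$ variables, with these distributions agreeing on intersections. We write $\mathbb E$ for expectations in a solution and, in the binary case, $\mathcal L_r$ for the polytope of solutions. The *gap* of LP+$\mathcal L_r$ is
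$$\min_x E(x)-\min_{\mathcal L_r}\mathbb E[E].$$
The relaxation is tight exactly when its gap is zero.

Two standard facts will be used. Conditioning a level-$r$ solution on a pattern of $k$ variables with positive probability gives a level-$(r-k)$ solution. Also, each point of $\mathcal L_r$ consists of the marginals of a *signed* measure on $\{0,1\}^n$: set all moments of degree above $r$ to zero and apply Möbius inversion.

### 2.1 Special Variables and Repulsive Edges

**Proposition 1.** *If deleting $k$ variables leaves a balanced model, then LP+$\mathcal L_{k+2}$ is tight.*

*Proof.* Condition a solution on the values of these $k$ *special* variables. Each outcome gives a point of $\mathcal L_2$ for a balanced model with modified singleton potentials. LP+$\mathcal L_2$ is tight for every balanced model (Padberg, 1989; Weller et al., 2016, Theorem 2). So each conditional energy is at least $\min_xE(x)$, and so is their average. □

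This argument is folklore. It applies in particular to a model with $k$ repulsive edges, by deleting one end of each. The next Lemma goes in the other direction.

**Lemma 2.** *Suppose that every repulsive edge of $E$ meets a given set of $k$ variables. In polynomial time we can construct an energy with at most $k$ repulsive edges that has the same minimum as $E$, both over assignments and over $\mathcal L_r$ for each $r\ge3$.*

*Proof.* For each special variable $s$, add a variable $s^*$ and the term $\|E\|\,(ss^*+\bar s\,\overline{s^*})$. Replace each original repulsive term $Jsx$, with $s$ special, by $J(1-s^*)x$. Only the edges $ss^*$ are now repulsive. On the triplet $\{s,s^*,x\}$ we have $(1-s^*)x\ge sx-\mathbf 1[s=s^*]$, so neither minimum decreases. Setting $s^*=\bar s$ shows that neither increases. □

### 2.2 Penalties

We enforce rules on literals by quadratic penalties. The rule $\alpha\le\beta$ has penalty $\alpha(1-\beta)$. The rule $\gamma=\alpha\beta$ has penalty $\alpha\beta-2\alpha\gamma-2\beta\gamma+3\gamma$ (Rosenberg, 1975). Each penalty is zero if its rule holds and at least one otherwise.

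The following Lemma lets us keep the penalty weights small. For a linear combination $\Phi$ of patterns, $\|\Phi\|$ again denotes the sum of the absolute coefficients.

**Lemma 3.** *Suppose that all domains have size at most $q$, and that $\Phi$ is a combination of patterns on at most $w$ variables with $\mathbb E[\Phi]\ge-\gamma$ for all level-$w$ solutions, where $0\le\gamma\le1$. Let $L$ be a consistent family of signed measures on the sets of at most $w$ variables, with $L(P)\ge-\eta$ for every pattern $P$, where $\eta\ge0$. Then*
$$L(\Phi)+\gamma L(1)\ge-\eta q^w(\|\Phi\|+1).$$

*Proof.* Add $\eta q^w$ times the uniform distribution to $L$. The sum is a nonnegative multiple of a level-$w$ solution, so it is nonnegative on $\Phi+\gamma$. □

## 3 RESULTS FOR FEW SPECIAL VARIABLES

By Proposition 1, level $r$ is tight for models with $r-2$ special variables. With one more, it can reproduce the failures of arbitrary models.

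**Theorem 4.** *Let $r\ge5$, and let $H$ be an energy that is nonnegative on all assignments. In time polynomial in $r$ and the encoding length of $H$, we can construct an energy $E$ with $\min_xE(x)=0$, whose repulsive edges all meet a set of $r-1$ variables, such that:*

*(a) for $0\le\gamma\le1$, if $H\ge-\gamma$ on $\mathcal L_{r-3}$, then $E\ge-\gamma$ on $\mathcal L_r$;*

*(b) if $H$ is negative somewhere on $\mathcal L_{r+3}$, then $E$ is negative somewhere on $\mathcal L_r$.*

Two special variables will be used to imitate every repulsive edge of $H$. This imitation survives inspection of only three variables at a time. We therefore activate it only when $r-3$ further special variables are all zero, so that a cluster must spend $r-3$ of its places to detect that it is active. *Tokens* allow those same places to carry information about the variables of $H$.

### 3.1 The Construction

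Put $m=r-3$. The special variables are $s,s',t_1,\dots,t_m$. For $a,b\in\{0,1\}$, write $\sigma_a=\mathbf 1[s=a]$ and $\sigma'_b=\mathbf 1[s'=b]$. We keep the variables of $H$, call them *hubs*, and fix an order on them. Each edge $e=xy$ of $H$ is written with $x$ before $y$. Add the following variables and rules, for all $a,b\in\{0,1\}$.

1. For each hub $x$, add variables $x_{ab}$ with $x_{ab}\le x$, $x_{ab}\le\sigma_a$ and $x_{ab}\le\sigma'_b$.
2. For each attractive edge $e=xy$, add a variable $p_e$ with $p_e\le x$ and $p_e\le y$.
3. For each repulsive edge $e=xy$, add its own variables $u_a$ and $\bar f_{ab}$, with
$$x_{a1}\le u_a,\quad y_{a0}\le u_a,\quad u_a\le\sigma_a,\quad u_a\le\bar f_{ab},\quad f_{ab}\le\sigma_a,\quad f_{ab}\le\sigma'_b .$$
4. For each literal $\ell$ of a hub and each $i\le m$, add a *token* $[\ell]_i$ with the rule $[\ell]_i=\ell\,\bar t_i$. Here $[x]_i$ is a new variable, while $[\bar x]_i$ is the complement of a new variable.
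5. For $i<i'$, require $t_i\le\bar t_{i'}$.

*Group $i$* consists of $t_i$ and the tokens with subscript $i$. Let $V$ be the sum of all the penalties, and define the affine forms
$$\tau=1-\sum_i t_i,\qquad D_x=x-\sum_{a,b}x_{ab},\qquad \varphi_e=1-\sum_{a,b}f_{ab}+2D_x+2D_y .$$
Obtain an affine form $\widehat H$ from $H$ by replacing $xy$ with $p_e$ on attractive edges, and with $\varphi_e$ on repulsive edges. Set
$$E=\tau\widehat H+MV,\qquad M=(16^m+C)(\|H\|+1),$$
where $C$ is the absolute integer constant in (4) below.

Every quadratic term of $\tau\widehat H$ involves some $t_i$. By our choice of complements, every term of $V$ joining two nonspecial variables is attractive. So the repulsive edges all meet the $m+2=r-1$ special variables.

### 3.2 Proof of Part (a)

Fix a point of $\mathcal L_r$ and put $v=\mathbb E[V]$. Each rule fails with probability at most $v$. We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an absolute constant times $v$.

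If $R$ is a product of at most $m$ literals, then
$$\big|\,\mathbb E\big[[\ell]_iR\big]-\mathbb E\big[\ell\,\bar t_iR\big]\big|\le v,\tag{1}$$
since the at most $m+3$ variables involved have a joint distribution. Hence, in front of such an $R$, we may replace $[x]_i+[\bar x]_i$ by $\bar t_i$ with error at most $2v$.

A *key* is a product of $m$ factors, the $i$th being $\bar t_i$ or a token of group $i$. Let $K_0=\prod_i\bar t_i$.

**Recovering marginals on the hubs.** For hubs $x_1,\dots,x_h$ in increasing order, with $h\le m$, define
$$L(x_1\cdots x_h)=\mathbb E\big[[x_1]_1\cdots[x_h]_h\,\bar t_{h+1}\cdots\bar t_m\big],$$
and extend linearly. Note that $L(1)=\mathbb E[K_0]\in[0,1]$.

Let $P=\ell_1\cdots\ell_h$ be a pattern on these hubs. The key $[\ell_1]_1\cdots[\ell_h]_h\,\bar t_{h+1}\cdots\bar t_m$ has nonnegative expectation. Expand each token $[\bar x]_i$ in it as $\bar t_i-[x]_i$. This takes at most $2^m$ replacements and gives a signed sum of at most $2^m$ keys.

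In each resulting key, slide the tokens in order into the first groups. By two uses of (1), moving one token into a group whose factor is $\bar t_i$ costs at most $2v$. The final expression is $L(P)$. Therefore
$$L(P)\ge-2^{m+1}(m+1)v\ge-8^mv.\tag{2}$$

**Recovering a repulsive edge.** Fix a repulsive edge $e=xy$ and $\alpha,\beta\in\{0,1\}$. Let $K_{\alpha\beta}$ be the key with the token for $x=\alpha$ in group 1, the token for $y=\beta$ in group 2, and no other tokens. Write $\langle g\rangle=\mathbb E[K_{\alpha\beta}\,g]$. This is a nonnegative multiple of a level-3 solution. In it, the failure of any rule, and each of the events $x\ne\alpha$ and $y\ne\beta$, has weight at most $v$. We claim that
$$\langle\varphi_e\rangle\gtrsim\alpha\beta\,\langle1\rangle.\tag{3}$$

Put $\pi_{ab}=\langle\sigma_a\sigma'_b\rangle$, so that $\sum_{a,b}\pi_{ab}=\langle1\rangle$. The rules give $\langle f_{ab}\rangle\lesssim\pi_{ab}$ and $\langle x_{ab}\rangle\lesssim\alpha\pi_{ab}$. Thus
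$$\langle D_x\rangle\approx\sum_{a,b}\big(\alpha\pi_{ab}-\langle x_{ab}\rangle\big),$$
with every summand $\gtrsim0$, and likewise for $y$. Hence $\langle\varphi_e\rangle\gtrsim0$, which proves (3) unless $\alpha=\beta=1$.

In that case, the triplets $\{x_{a1},u_a,s'\}$ and $\{y_{a0},u_a,s'\}$ give
$$\langle u_a\rangle=\langle u_a\sigma'_1\rangle+\langle u_a\sigma'_0\rangle\gtrsim\langle x_{a1}\rangle+\langle y_{a0}\rangle .$$
The triplet $\{f_{ab},u_a,s\}$ gives $\langle f_{ab}\rangle+\langle u_a\rangle\lesssim\pi_{a1}+\pi_{a0}$. So
$$\langle f_{ab}\rangle\lesssim(\pi_{a1}-\langle x_{a1}\rangle)+(\pi_{a0}-\langle y_{a0}\rangle).$$
Summing over $a,b$ yields $\sum_{a,b}\langle f_{ab}\rangle\lesssim2\langle D_x\rangle+2\langle D_y\rangle$, which is (3).

**Combining the terms.** Sum (3) over $\alpha,\beta$. Since $\varphi_e$ is affine, (1) applies term by term and gives $\mathbb E[K_0\varphi_e]\gtrsim L(xy)$. For an attractive edge, rule 2 and (1) give $\mathbb E[K_0p_e]\lesssim\mathbb E[K_0xy]\approx L(xy)$. Also, $\mathbb E[K_0x]\approx L(x)$.

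Finally, $|\tau-K_0|\le\sum_{i<i'}t_it_{i'}$, so replacing $K_0$ by $\tau$ in front of one variable costs at most $v$. Hence, for an absolute constant $C$,
$$\mathbb E[\tau\widehat H]\ge L(H)-C\|H\|v.\tag{4}$$
If $H\ge-\gamma$ on $\mathcal L_m$, then (2) and Lemma 3 give $L(H)\ge-\gamma-16^m(\|H\|+1)v$. With (4), this proves $\mathbb E[E]\ge-\gamma$. □

### 3.3 Proof of Part (b), and the MAP Value

Take a hidden variable $\zeta\in\{\mathrm g,\mathrm f,\mathrm o\}$. Give the point $(s,s',\zeta)$ weight $-\frac14$ if $\zeta=\mathrm o$, and weight $\frac14$ otherwise. The total weight is one. Let $G_{ab}$ and $F_{ab}$ be the indicators of the points $(a,b,\mathrm g)$ and $(a,b,\mathrm f)$.

*Every pattern on at most three of the ten functions $s,s',G_{ab},F_{ab}$ has nonnegative weight.* If the pattern sets some $G_{ab}$ or $F_{ab}$ to one, it excludes all negative points. Otherwise it fixes $i\le2$ of $s,s'$ and removes at most $3-i$ positive points. Its weight is then at least $2^{-i}-(3-i)/4\ge0$.

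Extend a point of $\mathcal L_{r+3}$ with negative energy to a signed measure $\rho$ on the hubs. Let $\nu$ be the product of $\rho$ with the measure just defined, on the set $\Omega$ of all values of the hubs and of $(s,s',\zeta)$.

Let $e_1,\dots,e_m$ be the unit vectors. Given $\omega\in\Omega$ and $t\in\{0,e_1,\dots,e_m\}$, define the tokens by rule 4, and put
$$x_{ab}=xG_{ab},\qquad p_e=xy,\qquad f_{ab}=(1-xy)F_{ab},\qquad u_a=x\bar y\,G_{a1}+\bar xy\,G_{a0}+xy\,\sigma_a .$$
All rules hold. For fixed hubs, $D_x$ averages to zero and $\varphi_e$ averages to $xy$. Thus $\nu(\widehat H)=\rho(H)<0$.

Give the assignment $(0,\omega)$ weight $\epsilon\nu(\omega)$, and each assignment $(e_i,\omega)$ weight $(1-\epsilon)/(m|\Omega|)$. The total weight is one. Since $\tau(e_i)=0$, the energy is $\epsilon\rho(H)<0$. It remains to check that, for small $\epsilon>0$, each pattern on at most $r$ variables has nonnegative weight.

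- Suppose that the pattern avoids some group $i$. Then it cannot distinguish $(0,\omega)$ from $(e_i,\omega)$, and these two have positive combined weight when $\epsilon$ is small.
- Suppose that it meets every group. Then it has at most three variables outside the groups, and it depends on at most $m+6=r+3$ hubs. Each assignment to these hubs has nonnegative weight under $\rho$. Once they are fixed and $t=0$, the tokens are constant. Each remaining variable is constant or a literal of one of the ten functions above. So the contribution of $t=0$ is nonnegative, as are all other contributions.

This proves (b).

Finally, consider true assignments. We have $|\tau\widehat H|\le19m\|H\|<M$, so an assignment that breaks a rule has positive energy. If all rules hold and $t=0$, then (4) gives $E\ge H\ge0$. If all rules hold and $t=e_i$, then $E=0$, and we have just exhibited such assignments. Hence $\min_xE(x)=0$, completing the proof of Theorem 4. □

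## 4 RESULTS FOR GENERAL MODELS

Fix a cellular automaton, given by a finite alphabet $\Gamma$, containing a blank and a symbol $\mathsf{acc}$, and a rule $\psi:\Gamma^3\to\Gamma$. Its *tableau of size $T$* on a word has rows and columns numbered $0,\dots,T-1$, with columns taken modulo $T$. Row $T-1$ holds the word followed by blanks. For $t<T-1$, the *children* of cell $(t,i)$ are the cells $(t+1,i+\delta)$ with $\delta\in\{-1,0,1\}$, and its symbol is $\psi$ of theirs. The tableau *accepts* if cell $(0,0)$ holds $\mathsf{acc}$.

**Theorem 5.** *Given a word of length $n$ and integers $d\ge j\ge1$, put $B=n+32d+512$ and $T=B^j$. In time $O(B^{c_0})$, where $c_0$ is an absolute constant, we can construct an energy $H$, nonnegative on all assignments, such that:*

*(a) $H\ge-2^{-T}$ on $\mathcal L_{16j+32}$;*

*(b) if the tableau of size $T$ does not accept, then $H\ge0$ on $\mathcal L_{16j+32}$;*

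*(c) if it accepts, then $H$ is negative somewhere on $\mathcal L_d$.*

We first show that it suffices to work with larger domains and bounded arity.

**Lemma 6.** *Let $\Phi$ be an integer combination of patterns on at most eight variables, with domains of size at most $q$, and let $w\ge8$. In time polynomial in $q$, $w$ and the encoding length of $\Phi$, we can construct a binary pairwise energy $H$ such that:*

*(i) if $\Phi\ge0$ on assignments, then so is $H$;*

*(ii) for $0\le\gamma\le1$, if $\Phi\ge-\gamma$ at level $w$, then $H\ge-\gamma$ on $\mathcal L_{2w}$;*

*(iii) for $d\ge2$, if $\Phi$ is negative on some level-$8d$ solution, then $H$ is negative somewhere on $\mathcal L_d$.*

*Proof.* Encode a variable $X\in\{1,\dots,q_X\}$ by bits $X^2,\dots,X^{q_X}$ with the rules $X^{a+1}\le X^a$. Put $X^1=1$ and $X^{q_X+1}=0$. Substituting $X^a-X^{a+1}$ for $\mathbf 1[X=a]$ turns $\Phi$ into a polynomial $\widetilde\Phi$ of degree at most eight and norm at most $2^8\|\Phi\|$.

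Compute each monomial by a chain of at most seven product rules, and replace it by the output bit. This gives an affine form $\widehat\Phi$. With $V$ the sum of all penalties, set
$$H=\widehat\Phi+(2^8+q^w)(\|\Phi\|+1)V.$$

On an assignment, either $V=0$ and $H=\Phi$, or the penalty term dominates. This proves (i). The intended value of each bit depends on at most eight original variables, which proves (iii).

For (ii), put $v=\mathbb E[V]$. A monomial and its chain involve at most 15 bits, so $|\mathbb E[\widehat\Phi]-\mathbb E[\widetilde\Phi]|\le2^8\|\Phi\|v$. For a pattern $P$ on at most $w$ original variables, let $L(P)$ be the expectation of its substituted form. This family is consistent, with $L(1)=1$, because $\sum_a(X^a-X^{a+1})=1$. The substituted form involves at most $2w$ bits, is at least $-1$, and is nonnegative unless a rule among those bits fails. So $L(P)\ge-v$, and Lemma 3 gives (ii). □

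We may assume $d\ge2$, since energies are evaluated only at levels two and above. We now define two constraint systems. Each has $W=B^9$ *slots*, where a slot is a short list of variables.

**Counters.** A number below $B^j$ is stored in $j$ variables. Each holds one base-$B$ digit and two flags, recording whether all lower digits equal $B-1$ and whether all higher digits equal zero. Constraints on single and consecutive variables force the flags to be correct. Given correct flags, one variable tells whether the number is $B^j-1$, and one tells whether it equals a specified value below $B$. The relations $X'=X$ and $X'=X\pm1$ modulo $B^j$ can then be checked one digit at a time.

It follows that each constraint below can be expressed by forbidding patterns on at most eight variables. The number of these patterns is polynomial in $B$, with an absolute exponent.

### 4.1 Checking a Computation

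In the first system, a slot has a symbol in $\Gamma\cup\{\bot\}$, a row counter, a column counter, and three pointers to slots. This makes $2j+4$ variables. The slot is *active* if its symbol is not $\bot$. Besides correct flags, we require the following.

- Slot 1 holds cell $(0,0)$ with symbol $\mathsf{acc}$.
- An active slot in row $T-1$ holds the initial symbol of its column.
- Every other active slot points to active slots that hold its three children, in order, and its symbol is $\psi$ of theirs.

Let $U$ be the number of forbidden patterns that occur.

**Lemma 7.** *If the tableau does not accept, then $\mathbb E[U]\ge(4W^3)^{-T}$ at level $8j+16$. If it accepts, then some level-$8d$ solution has $\mathbb E[U]=0$.*

*Proof.* At level $8j+16$, any four slots have a joint distribution. Let $\beta_t$ be the largest probability, over all slots, that the slot is active, lies in row $t$, and holds a symbol different from the tableau's symbol for its cell. Then $\beta_{T-1}\le\mathbb E[U]$.

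For $t<T-1$, split this event according to the $W^3$ values of the pointers. In each case, either a constraint among the slots involved fails, or one of the three targets holds a wrong symbol in row $t+1$. So
$$\beta_t\le W^3\big(\mathbb E[U]+3\beta_{t+1}\big),$$
and $\beta_0\le(4W^3)^{T-1}\mathbb E[U]$. If the tableau does not accept, slot 1 gives $1\le\mathbb E[U]+\beta_0$, proving the first claim.

For the second claim, the slots are in general far too few to hold the tableau. We construct the required solution in Appendix §7. □

### 4.2 Generating a Very Small Reward

To create a gap, we would like to subtract a positive number below $(4W^3)^{-T}$ from $U$. Such a number has too many bits to be a coefficient of the model. Our second system makes the LP generate it.

Put $T'=B^{j+1}$. A slot now has a sign in $\{-1,0,1\}$, a depth in $\{0,\dots,T'-1\}$ stored in a counter, and three *ports*, named up, left and right. Each port holds the name of one of the $3W$ ports of the system. This makes $j+5$ variables.

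A port is *present* if its slot has nonzero sign, except for the up port at depth 0 and the left and right ports at depth $T'-1$. We require correct flags, and that each present port names a present port which names it back. Each such *link* must have one of two forms:

- a left or right port at depth $t$ and an up port at depth $t+1$, with equal signs;
- two ports of the same kind at the same depth, with opposite signs.

Let $U'$ count the forbidden patterns that occur. Let $z$ be the sum of the signs of the slots whose lowest counter variable indicates depth 0.

**Lemma 8.** *At level $2j+10$, we have $|\mathbb E[z]|\le W2^{1-T'}+10W^2\,\mathbb E[U']$. Some level-$8d$ solution has $\mathbb E[U']=0$ and $\mathbb E[z]>0$.*

*Proof.* Let $y_t$ be the expected sum of the signs of the slots whose digits represent depth $t$. Fix $t<T'-1$. Give a left or right port at depth $t$ the sign of its slot as its *charge*, and give an up port at depth $t+1$ the negative of that sign. All other ports have charge zero. The expected total charge is $2y_t-y_{t+1}$.

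Writing $\chi$ for charge, the total equals
$$\sum_{a,a'}\tfrac12\Big(\chi(a)\mathbf 1[a\text{ names }a']+\chi(a')\mathbf 1[a'\text{ names }a]\Big).$$
Each of the $9W^2$ summands depends on at most two slots and has absolute value at most one. It vanishes unless a constraint on those slots fails. Hence $|2y_t-y_{t+1}|\le9W^2\,\mathbb E[U']$.

Since $|y_{T'-1}|\le W$, repeated halving gives $|y_0|\le W2^{1-T'}+9W^2\,\mathbb E[U']$. Incorrect flags contribute at most $W\mathbb E[U']$ to $|\mathbb E[z]-y_0|$, which proves the first claim. The second is proved in Appendix §8. □

*Proof of Theorem 5.* Place the two systems on disjoint variables, and put
$$\Phi=U+10W^2U'-z,\qquad w=8j+16,\qquad \gamma=W2^{1-T'} .$$
Since $B\ge512$, we have $B\ge3+36\log_2B$. With $T'=BT$, this gives $\gamma\le(4W^3)^{-T}\le2^{-T}$.

By Lemma 8, $\mathbb E[\Phi]\ge\mathbb E[U]-\gamma\ge-\gamma$ at level $w$. On assignments, $\Phi$ is an integer, so it is nonnegative. If the tableau does not accept, Lemma 7 gives $\mathbb E[\Phi]\ge0$ at level $w$. If it accepts, the product of the solutions from Lemmas 7 and 8 is a level-$8d$ solution with $\mathbb E[\Phi]<0$. Now apply Lemma 6. □

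## 5 HARDNESS RESULTS

Let $\mathrm{TIGHT}_r$ be the problem of deciding whether LP+$\mathcal L_r$ is tight for a given binary pairwise model with integer potentials and at most $r-1$ repulsive edges. Write $N$ for the encoding length of the model. By Proposition 1, LP+$\mathcal L_{r+1}$ is tight for every such model.

**Theorem 9.** *There are absolute constants $c>0$ and $r_0$ such that the following hold.*

*(i) For each fixed $r\ge r_0$, no deterministic multitape Turing machine decides $\mathrm{TIGHT}_r$ in time $O(N^{cr})$.*

*(ii) If $r$ is part of the input, the problem is EXPTIME-complete.*

*(iii) For each fixed $r\ge r_0$, there are arbitrarily large instances of $\mathrm{TIGHT}_r$ whose gap lies in $(0,2^{-N^{cr}}]$. At every optimal vertex of these instances, the singleton and edge marginals have least common denominator at least $2^{N^{cr}}$.*

*Proof.* Let $r\ge16j+35$. Apply Theorem 5 with $d=r+3$, then Theorem 4, then Lemma 2. This takes time $O(B^{c_1})$ for an absolute constant $c_1$, and yields an instance of $\mathrm{TIGHT}_r$ with minimum energy zero. Since $16j+32\le r-3$, its gap is zero if the tableau of size $T=B^j$ does not accept, and lies in $(0,2^{-T}]$ if it does.

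Consider a one-tape Turing machine that halts on its leftmost cell. The usual encoding of its configurations gives a cellular automaton whose tableau accepts exactly when the machine does, provided that it halts in fewer than $T-2$ steps.

(i) Put $j=\lfloor(r-35)/16\rfloor$, $a=\lfloor j/3\rfloor$ and $c=1/(100c_1)$. For $a\ge2$, the time hierarchy theorem gives a language decidable on a multitape machine in time $O(n^a)$ but not in time $O(n^{a-1})$ (Hartmanis and Stearns, 1965; Hennie and Stearns, 1966). A one-tape machine decides it in $O(n^{2a})$ steps, which is below $T-2$ for large $n$.

For fixed $r$ we have $B=O(n)$. An $O(N^{cr})$ algorithm for $\mathrm{TIGHT}_r$ would therefore decide this language in time $O(n^{c_1}+n^{r/100})$. This is impossible for large $r$, because $a-1\ge r/48-4$.

(ii) The LP has size at most exponential in $N$, and the MAP value can be found by enumeration. So the problem is in EXPTIME. Conversely, every language in EXPTIME has a one-tape machine running in time $2^{p(n)}$ for some polynomial $p$. Take $j=p(n)+2$ and $r=16j+35$, and apply the reduction to the machine for the complement.

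(iii) Take $j$ and $c$ as in (i), with an automaton that accepts every word. For large $n$ we have $T=B^j\ge N^{cr}$. The optimal LP value is then nonzero and at most $2^{-N^{cr}}$ in absolute value. It is an integer affine combination of the singleton and edge marginals, which gives the bound on their denominator. □

### 5.1 Remarks and Comparison to Earlier Lower Bounds

LP+$\mathcal L_r$ has $N^{O(r)}$ variables and constraints. It can thus be solved in time $N^{O(r)}$, and Cramer's rule bounds its denominators by $2^{N^{O(r)}}$. So (i) and (iii) are optimal up to the constant $c$. The number of repulsive edges is exactly optimal, since with $r-2$ of them the gap is always zero.

**Hardness of LP relaxations.** Průša and Werner (2015) reduced linear programming to the local relaxation of pairwise models with three labels. Itai (1978) and Ding, Kyng and Zhang (2022) gave similar reductions to two-commodity flow. These results compare one LP with another, and do not give unconditional time bounds.

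**Local consistency.** The closest results that we know concern $r$-consistency. Kolaitis and Panttaja (2003) proved it EXPTIME-complete when $r$ is part of the input. Berkholz (2012, 2013) proved unconditional $N^{\Omega(r)}$ bounds for it and for resolution width. Our use of the time hierarchy theorem follows that work. Those problems ask only which local assignments are possible. An LP solution must also assign them consistent probabilities, and tightness must be expressed through finite pairwise potentials.

**Fractional vertices.** Laurent and Poljak (1995) showed that the denominators at level 3 are unbounded. Very large coefficients are also known in sum-of-squares proofs (O'Donnell, 2017; Raghavendra and Weitz, 2017). Part (iii) gives a bit length whose exponent grows linearly with the level, on models for which the next level is tight.

**Sources of the constructions.** Using pointers to hide a large object in few slots is in the spirit of Atserias and Müller (2020). Evaluating sampling formulas at impossible population sizes, as we do in the Appendix, follows Grigoriev (2001).

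## 6 DISCUSSION

The guarantee of Weller et al. (2016) extends to level $k+2$ for $k$ special variables. We have shown that it cannot be refined to an exact test for tightness at level $k+1$ running in deterministic time $f(k)N^{O(1)}$, for any function $f$. MAP inference on the same models does admit such a running time. Our result concerns given potentials. It is compatible with characterizations of the signed graphs on which a relaxation is tight for all potentials, such as that of Weller (2016) for level 3.

Two limitations remain. We have not optimized $c$ or $r_0$, and Theorem 9 gives no bound at the low levels used in practice. Also, our hard instances have very small gaps. It would be interesting to know whether the value at level $k+1$ can be approximated to inverse polynomial accuracy in time $f(k)N^{O(1)}$.

# APPENDIX

Here we construct the solutions promised in Lemma 7 (§7) and Lemma 8 (§8). We write $(y)_f=y(y-1)\cdots(y-f+1)$. Unused variables, such as the counters and pointers of an inactive slot, receive fixed default values with correct flags.

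## 7 Pseudo-marginals for an Accepting Tableau

### 7.1 Consistent Weights

A *state* labels some slots, each with a cell of the tableau or with $\bot$, and reveals some pointers. A revealed pointer must lead from a slot labeled with a cell to a slot labeled with the appropriate child. No slot may be the target of two revealed pointers.

Suppose that $h$ slots are labeled. Among those with label $c$, let $t_c$ be the number of targets and $f_c$ the number of other slots. Introduce an indeterminate $Y_c$ for each cell, and put $Y_\bot=W-\sum_cY_c$. The weight of the state is the polynomial
$$\frac1{(W)_h}\prod_{c}(Y_c-t_c)_{f_c},\tag{5}$$
where the product includes $c=\bot$. The empty state has weight one. Two kinds of query preserve total weight.

- *Label a new slot.* The label $c$ multiplies the weight by $(Y_c-t_c-f_c)/(W-h)$. These ratios sum to one.
- *Reveal a pointer whose target must have label $c$.* The target is one of the $f_c$ available slots with this label, or one of the $W-h$ unlabeled slots, which then receives the label. Dropping subscripts, the weights add correctly because
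$$f\,(Y-t-1)_{f-1}+(Y-t-1)_f=(Y-t)_f .$$

For a set $Q$ of slots, query all their labels and all their pointers in use. Give each slot labeled with a cell the true symbol of that cell. The resulting assignment to the variables of $Q$ determines the state, independently of the order of the queries. So (5) defines consistent weights on these assignments. For $|Q|\le8d+1$, we have $h\le32d+4\le B$.

We shall choose $Y$ at random so that every state with $h\le B$ has positive expected weight.

### 7.2 Choosing the Cell Counts

Write $c\prec c'$ if $c'$ is reached from $c$ by between 1 and $B$ steps to a child. Each $c$ has at most $B^2+2B\le2B^2$ such cells $c'$. Put $p=1/(16B^2)$ and $\eta=p/T^2$.

For a set $Z$ of cells, let $\mu(Z)$ be a product with one factor for each $c'\in Z$. The factor is $p$ if some $c\in Z$ has $c\prec c'$, and $\eta$ otherwise. Draw $Z$ with probability proportional to $\mu(Z)$, and set
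$$Y_c=64B^4\,\mathbf 1[c\in Z].$$
We write $\mathbf E$ for this ordinary expectation. It is positive on every monomial in the cell variables.

**Lemma 10.** *Let $R$ be a monomial of degree at most $B$ in the cell variables, and let $S$ be the set of cells occurring in it.*

*(a) If $c'\in S$, or $c\prec c'$ for some $c\in S$, then $\mathbf E[RY_{c'}]\ge2B^2\,\mathbf E[R]$.*

*(b) $\mathbf E[R\sum_cY_c]\le64B^7\,\mathbf E[R]$, where the sum is over cells.*

*Proof.* (a) This is clear if $c'\in S$. Otherwise, for $Z\supseteq S$ with $c'\notin Z$, we have $\mu(Z\cup\{c'\})\ge p\mu(Z)$, since adding a cell cannot decrease another cell's factor. Hence $\Pr(c'\in Z\mid S\subseteq Z)\ge p/2$, and $64B^4p/2=2B^2$.

(b) Define $g_c=2\prod_{c':\,c\prec c'}(1+pg_{c'})$, starting from row $T-1$. Inductively, $g_c\le2e^{3/8}<3$.

Given $Z$, attach each cell with factor $p$ to one of its predecessors under $\prec$ in $Z$. This gives a rooted forest. It corresponds to a term of value $2^{|Z|}\mu(Z)$ in the full expansion of $\prod_c(1+\eta g_c)$, and different sets give different terms. Therefore
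$$\sum_Z2^{|Z|}\mu(Z)\le(1+3\eta)^{T^2}\le2 .$$
Also $\sum_{Z\supseteq S}\mu(Z)\ge\mu(S)\ge\eta^B$. By Jensen's inequality, and since $j\le B$,
$$\mathbf E\big[\,|Z|\;\big|\;S\subseteq Z\big]\le\log_2(2\eta^{-B})=1+B\big(4+(2j+2)\log_2B\big)\le B^3 .$$
Multiplying by $64B^4$ proves (b). □

### 7.3 Positivity

The numerator of (5) is a product of at most $B$ factors. Each has the form $Y_c-a$ for a cell $c$, or $W-(a+\sum_cY_c)$, with $0\le a<B$.

For each factor $Y_{c'}-a$, the product contains a factor $Y_c$ with zero shift, where $c=c'$ or $c\prec c'$. To find it, start with $c=c'$. While $t_c>0$, replace $c$ by the label of a slot that points to a slot labeled $c$. The row decreases each time, so this stops in fewer than $h$ steps. At that point $t_c=0$ and $f_c>0$, which supplies the factor $Y_c$.

Now expand the product. Let $A>0$ be the expectation of the leading term, which takes $Y_c$ or $W$ from every factor. Consider a nonzero term that instead takes the subtracted part from $i$ factors. All cell factors with zero shift are retained.

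By Lemma 10(b), each replacement of $W$ contributes a ratio of at most $(B+64B^7)/W\le1/(2B)$. By Lemma 10(a), each replacement of a cell variable contributes a ratio of at most $B/(2B^2)=1/(2B)$. So the term has expectation at most $A(2B)^{-i}$ in absolute value. The expected numerator is therefore at least
$$A\Big(2-\big(1+\tfrac1{2B}\big)^B\Big)\ge A(2-\sqrt e)>0 .$$

We have obtained consistent distributions on all sets of at most $8d+1$ slots. Condition on slot 1 having label $(0,0)$, which has positive probability. This gives a level-$8d$ solution. All its symbols come from the accepting tableau, and all pointers in use lead to the correct children. Hence $\mathbb E[U]=0$, completing the proof of Lemma 7. □

## 8 Pseudo-marginals with Positive Reward

Let $\mathcal T$ be the complete binary tree with depths $0,\dots,T'-1$. It has $K=2^{T'}-1$ nodes. A *state* now labels $h$ slots, each with a depth (and sign $+1$) or with $\bot$ (and sign 0). It also reveals some links between their ports.

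An *embedding* of the state is an injection from the slots labeled with depths into $\mathcal T$ that preserves depths and revealed links, including the kinds of port. If the state has $I$ embeddings and $f$ slots labeled $\bot$, give it the signed weight
$$\frac{I\cdot(W-K)_f}{(W)_h}.$$
Again, queries preserve total weight.

- *Label a new slot.* Each embedding has $K-(h-f)$ extensions, counted over all depths. The label $\bot$ contributes the factor $W-K-f$. These sum to $W-h$, the new factor in the denominator.
- *Reveal the link at a present port.* Each embedding determines the neighboring node of $\mathcal T$. If that node is already the image of a slot, the embedding contributes to exactly one outcome. Otherwise it contributes to $W-h$ outcomes, one for each unlabeled slot, each with an extra factor $1/(W-h)$.

Querying all labels and present ports in a set of at most $8d$ slots therefore gives a consistent signed family $L$ of total weight one. A given slot has sign $+1$ and depth 0 with weight $1/W$, so $L(z)=1$.

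Every local assignment of nonzero weight extends to a full assignment with $U'=0$. Indeed, its state labels at most $32d$ slots and embeds in $\mathcal T$. Place a mirror copy of the state, with all signs reversed, in unused slots. Link every present port that is still unlinked to its mirror image, and give all remaining slots sign zero. All constraints now hold.

Let $\mu$ be the uniform distribution on full assignments with $U'=0$. By the first claim of Lemma 8, each of them has $|z|<1$, and so $z=0$. We have just shown that $\mu$ is positive on every local assignment where $L$ is nonzero. For small $\epsilon>0$, the family $(1-\epsilon)\mu+\epsilon L$ is therefore a level-$8d$ solution. It has $\mathbb E[U']=0$ and $\mathbb E[z]=\epsilon>0$, completing the proof of Lemma 8. □
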